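\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\Gd}{\mathsf G}
\newcommand{\Mj}{\mathsf{Maj}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\lcm}{lcm}

\title{Worst-case step lengths of finite-step small-gain certificates
for box-constrained linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-step small-gain conditions avoid conservatism by letting the step length $M$ grow.
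In the distributed model predictive control scheme of Noroozi and Sharifi, $M$ is also the prediction horizon and the length of every transmitted trajectory.
This paper determines how small $M$ can be made, in the worst case, by the best choice of local functions, gains, and feedback.
We consider linear networks with $n$ states, local inputs, box state constraints, and centrally symmetric polytopic input constraints, for which the conditions hold on the whole state constraint set for some $M$.
The answer depends on the dimension of the subsystems.
The worst-case step length is $n^2+O(n)$ for scalar subsystems, $\exp((1+o(1))\sqrt{n\ln n})$ for subsystems with at most two states, and $2^{n-o(n)}$ as soon as three states are allowed.
The upper bounds involve no decay rate.
The lower bounds hold for all continuous local functions, all nonlinear gains, and all admissible feedbacks, including centralized ones.
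In the last two cases the extremal networks have small integer coefficients, and no linear feedback stabilizes them on the whole constraint set.
Central symmetry is needed for the middle regime: with triangular input sets, two states per subsystem already give $2^{n-o(n)}$.
\end{abstract}

\section{Introduction}

Stability of a large network is commonly certified by combining local estimates through a small-gain condition.
One-step conditions of this kind can fail for stable networks.
Finite-step conditions ask for a decrease only after $M$ steps, and for exponentially stable networks they hold once $M$ is large enough \cite{GGLW14,GLW15,GL15}.

Noroozi and Sharifi \cite{NS26} build a distributed model predictive control (DMPC) scheme on this fact, extending the centralized scheme of \cite{NGGW20}.
Their standing hypothesis \cite[Assumption~1]{NS26} asks for local functions, gains satisfying the cyclic small-gain condition, and an $M$-step feedback that respects the constraints from every state of the constraint set.
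We call such data a \emph{certificate of length $M$}.
The length is a direct cost, since it is the horizon of each local optimization problem and the length of each exchanged prediction.
For linear networks, \cite[Section~V]{NS26} searches among linear feedbacks and quadratic local functions.
When the test fails, the designer enlarges $M$ or changes the design.
The converse theorems bound $M$ in terms of a decay rate, but they do not say how far a better design could reduce it.

We answer this question for box-constrained linear networks, allowing every design that the hypothesis permits.
The worst case turns out to be governed by the number of states in a single subsystem.
There are three regimes, and the middle one is described by Landau's function, the largest order of a permutation of $n$ objects.

The closest earlier results concern systems without a control input and a fixed invariant set.
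Ma\v{r}\'{\i}k and Pt\'ak \cite{MP60} proved that a Schur stable $n\times n$ matrix that maps the unit cube into itself maps it into its interior after $n^2-n+1$ steps, and that this number is sharp.
Loewy, Perles, and Tam \cite{LPT13} found the maximal exponents of primitive maps on polyhedral cones.
For switched systems with a common polyhedral norm, Lagarias and Wang \cite{LW95} reduced the dynamics to maps on the faces of the unit ball, and Chevalier, Hendrickx, and Jungers \cite{CHJ16} derived tight bounds from this reduction.
We borrow the idea of following faces, and our scalar regime is a controlled counterpart of \cite{MP60}.
The other two regimes arise from the constrained inputs and cannot occur for a single linear map on a box.
A further difference is that our lower bounds must withstand a free choice of the Lyapunov function.

A second group of related results concerns set-based design and verification.
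We use vertex interpolation as in Gutman and Cwikel \cite{GC86}, and the zonotope containment test of Sadraddini and Tedrake \cite{ST19}, which is exact in the plane but not in dimension three.
Recent negative results show that verifying controlled invariance of a polytope given by inequalities is coNP-complete \cite{VH26}, and that global stability of a given linear MPC law is undecidable \cite{L26}.
Neither result bounds the length of a certificate.

The contributions are the following.
\begin{enumerate}
\item For linear networks with local polytopic constraints, we show that the shortest certificate is determined by the worst-case time needed to reach the interior of the state constraint set.
The two quantities differ by at most the total number of proper faces of the local state sets (Theorem~\ref{thm:sandwich}).
\item Consider networks with at most $n$ states, at most $d$ states per subsystem, box state constraints, and centrally symmetric polytopic input constraints.
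Among those that have a certificate, let $M_d(n)$ be the largest length of a shortest one.
We prove (Theorem~\ref{thm:main})
\[
M_1(n)=n^2+O(n),\quad \ln M_2(n)\sim\sqrt{n\ln n},\quad \log_2M_d(n)\sim n\ \ (d\geq3).
\]
With triangular input sets, the third rate is already reached for $d=2$ (Proposition~\ref{prop:triangle}).
\item If a stabilizing linear feedback is admissible on the whole box, there is a certificate of length at most $(n+1)^2$.
Hence the linear design procedure of \cite{NS26}, applied on the whole box, fails for every $M$ on our large examples with $d\geq2$, although these have certificates (Corollary~\ref{cor:linear}).
We also show what happens when the DMPC scheme is run with a shorter horizon (Corollary~\ref{cor:dmpc}).
\end{enumerate}

These results concern certificates on the whole constraint set, as in \cite[Assumption~1]{NS26}.
The lower bounds come from states on its boundary, and we do not claim that they survive a relaxation of the constraints or a restriction of the domain.
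For certificates on a smaller domain there is no upper bound in terms of $n$ at all (Remark~\ref{rem:local}).

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:faces} reduces the problem to a map on faces.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds.
Section~\ref{sec:main} collects them and draws the consequences for DMPC.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The classes $\K$ and $\Kinf$ have their usual meaning, and $\alpha<\id$ means $\alpha(s)<s$ for all $s>0$.
The \emph{norm of a row} of a matrix $\Psi$ is the sum of the absolute values of its entries, and $\|\Psi\|_\infty$ is the largest row norm.
The graph of a square matrix $\Psi$ has an arc $r\to s$ of weight $\Psi_{rs}$ whenever $\Psi_{rs}\neq0$.
The weight of a walk is the product of the weights of its arcs.

Faces of a polytope are nonempty and include the polytope itself; the other faces are \emph{proper}.
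Every point of a polytope lies in the relative interior $\ri F$ of exactly one face $F$.
A face that contains a relative interior point of a convex subset of the polytope contains that subset.
The faces of a product of polytopes are the products of their faces.

Landau's function $g(n)$ is the largest least common multiple of positive integers with sum at most $n$.
It satisfies $\ln g(n)\sim\sqrt{n\ln n}$ \cite{Landau}.

\subsection{System description}
We consider networks
\begin{equation}\label{eq:sys}
\Sigma:\quad x_i(t+1)=\sum_{j=1}^{\ell}A_{ij}x_j(t)+B_iu_i(t),\qquad i=1,\dots,\ell,
\end{equation}
written compactly as $x^+=Ax+Bu$.
Each state set $\X_i\subset\R^{n_i}$ is a polytope with the origin in its interior, and each input set $\U_i$ is a polytope containing the origin.
We put $\X=\prod_i\X_i$, $\U=\prod_i\U_i$, and $n=\sum_in_i$.
A trajectory is \emph{admissible} if its states lie in $\X$ and its inputs lie in $\U$.

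The class $\mathcal C_d$ consists of the networks in which $n_i\leq d$, every $\X_i$ is a box, and every $\U_i$ is centrally symmetric.
The centers of these sets need not be the origin, so arbitrary input boxes containing the origin are allowed.

\subsection{Finite-step small-gain certificates}
The following definition restates \cite[Assumption~1]{NS26}.

\begin{definition}\label{def:cert}
A \emph{certificate of length $M\geq1$} consists of continuous functions $W_i:\R^{n_i}\to\R_{\geq0}$, gains $\gamma_{ij}\in\Kinf\cup\{0\}$, and a map $q:\X\to\U^M$ with the following properties.
\begin{enumerate}[(i)]
\item Each $W_i(\xi_i)$ is bounded above and below by $\Kinf$ functions of $\|\xi_i\|$.
\item Every cycle of distinct indices satisfies $\gamma_{i_1i_2}\circ\dots\circ\gamma_{i_ri_1}<\id$.
\item There is $\kappa\in\K$ such that, for every $\xi\in\X$, the trajectory $x(0),\dots,x(M)$ generated from $\xi$ by $q(\xi)$ is admissible, satisfies $\|x(l)\|\leq\kappa(\|\xi\|)$, and obeys
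\begin{equation}\label{eq:decay}
W_i(x_i(M))\leq\max_j\gamma_{ij}(W_j(\xi_j)),\qquad i=1,\dots,\ell.
\end{equation}
\end{enumerate}
The least length of a certificate is denoted by $M^\star(\Sigma)$, with $M^\star=\infty$ if there is none.
\end{definition}

The quantity to be determined is
\[
M_d(n):=\sup\{M^\star(\Sigma):\ \Sigma\in\mathcal C_d\text{ has at most $n$ states},\ M^\star(\Sigma)<\infty\}.
\]

Property (ii) yields $\sigma_i\in\Kinf$ with $\sigma_i^{-1}\circ\gamma_{ij}\circ\sigma_j<\id$ for all $i,j$; see \cite[Theorem~5.5]{R10} and the proof of \cite[Proposition~4]{NS26}.
Let $\alpha$ be the maximum of these compositions and of $\id/2$.
Put $V_i=\sigma_i^{-1}\circ W_i$ and $V(x)=\max_iV_i(x_i)$.
Then \eqref{eq:decay} implies
\begin{equation}\label{eq:V}
V(x(M))\leq\alpha(V(\xi)),\qquad\text{where }\alpha\in\Kinf\text{ and }\alpha<\id.
\end{equation}

\section{Step length via the faces of the constraint set}\label{sec:faces}

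\subsection{The face map}
The admissible successors of $x\in\X$ form the set $R(x):=(Ax+B\U)\cap\X$.
Since the inputs are local, $R(x)$ is the product of the corresponding sets of the subsystems.
The set $\X$ is \emph{controlled invariant} if $R(x)\neq\varnothing$ for all $x\in\X$.
This is necessary for a certificate.
When it holds, we define $\phi(F)$, for each face $F$ of $\X$, as the smallest face containing $R(F):=\bigcup_{x\in F}R(x)$.

\begin{lemma}\label{lem:face}
Let $\X$ be controlled invariant.
\begin{enumerate}[(a)]
\item The map $\phi$ preserves inclusion, and $\phi(\X)=\X$.
Every admissible trajectory that starts in $F$ satisfies $x(t)\in\phi^t(F)$.
\item If $x\in\ri F$, then $R(x)$ meets $\ri\phi(F)$.
In particular, $\phi(F)$ is the smallest face containing $R(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition and from $0\in R(0)$.
For (b), note that $R(F)$ is convex and choose $y\in\ri R(F)$.
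The face having $y$ in its relative interior contains $R(F)$ and is contained in $\phi(F)$.
Hence $y\in\ri\phi(F)$.
Let $y\in R(x')$ with $x'\in F$.
Since $x\in\ri F$, we can write $x=\lambda x'+(1-\lambda)x''$ with $x''\in F$ and $\lambda\in(0,1)$.
For any $y''\in R(x'')$, the point $\lambda y+(1-\lambda)y''$ lies in $R(x)\cap\ri\phi(F)$.
\end{proof}

\begin{definition}
The \emph{release time} $T$ is the least $t$ such that $\phi^t(F)=\X$ for every face $F$.
We set $T=\infty$ if there is no such $t$ or if $\X$ is not controlled invariant.
\end{definition}

By Lemma~\ref{lem:face}, it suffices to test vertices, and $T$ is the least time in which every state can be steered admissibly into the interior of $\X$.

\subsection{A two-sided estimate}
Let $N_F$ be the sum over $i$ of the number of proper faces of $\X_i$.
An interval, a square, and a cube have $2$, $8$, and $26$ proper faces, so $N_F\leq9n$ in $\mathcal C_3$.

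\begin{theorem}[Release time and step length]\label{thm:sandwich}
Every network \eqref{eq:sys} satisfies $T/N_F\leq M^\star\leq T$.
More precisely:
\begin{enumerate}[(a)]
\item If $T<\infty$, there is a certificate of length $T$ with linear gains in which $W_i$ is the gauge function of $\X_i$.
\item Let $\X$ be controlled invariant, let $N_FM<T$, and let $V(x)=\max_iV_i(x_i)$ with continuous positive definite $V_i$.
Then there is a boundary point $\xi$ of $\X$ from which every admissible trajectory satisfies $V(x(M))\geq V(\xi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The gauge of $\X$ is $\mu(x)=\max_iW_i(x_i)$.
For each vertex $v$, choose $\mathbf u_v\in\U^T$ that steers $v$ admissibly into the interior.
Let $\theta\in(0,1)$ bound $\mu$ at the finitely many endpoints.
For $\xi\neq0$, write $\xi/\mu(\xi)$ as a convex combination $\sum_v\lambda_vv$, and set $q(\xi)=\mu(\xi)\sum_v\lambda_v\mathbf u_v$.
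Set $q(0)=0$.
These inputs lie in $\U^T$, because $\U$ is convex and contains the origin.
By linearity, $\mu(x(l))\leq\mu(\xi)$ for $l\leq T$, and $\mu(x(T))\leq\theta\mu(\xi)$.
Definition~\ref{def:cert} therefore holds with $\gamma_{ij}(s)=\theta s$.

(b) Choose a face $F_0$ such that the faces $F_k=\phi^{kM}(F_0)$, $k=0,\dots,N_F$, are all proper.
For a proper face $F=\prod_iF^i$, the product structure gives
\[
w(F):=\min_FV=\max_i\,\min_{F^i}V_i>0.
\]
Since $\min_{\X_i}V_i=0$, the maximum is attained at a proper factor.
Thus $w$ takes at most $N_F$ values on proper faces, and $w(F_{k+1})\geq w(F_k)$ for some $k<N_F$.
Let $\xi$ minimize $V$ on $F_k$.
Every admissible trajectory from $\xi$ has $x(M)\in F_{k+1}$, so $V(x(M))\geq V(\xi)$.

Part (a) gives $M^\star\leq T$.
Part (b) and \eqref{eq:V} exclude every certificate with $N_FM<T$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

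\subsection{Subsystems of arbitrary dimension}

\begin{lemma}\label{lem:chain}
Let $T<\infty$.
If two faces satisfy $G\subseteq\phi^s(F)$ and $G\subseteq\phi^p(G)$ with $p\geq1$, then $\phi^{s+np}(F)=\X$.
\end{lemma}

\begin{proof}
The faces $\phi^{kp}(G)$ increase with $k$.
If two consecutive ones agree, the sequence is constant from then on, and its value is $\X$ because $T<\infty$.
Every strict increase raises the dimension.
Hence $\X=\phi^{np}(G)\subseteq\phi^{s+np}(F)$.
\end{proof}

\begin{proposition}\label{prop:up3}
If $T<\infty$ and $\X$ has $\nu$ vertices, then $T\leq n\nu$.
For box state constraints, $T\leq n2^n$.
\end{proposition}

\begin{proof}
Starting from any vertex $v_0$, choose $v_{t+1}$ as a vertex of $\phi(\{v_t\})$.
Then $v_s=v_{s+p}$ for some $s\geq0$ and $p\geq1$ with $s+p\leq\nu$.
Apply Lemma~\ref{lem:chain} with $F=\{v_0\}$ and $G=\{v_s\}$.
\end{proof}

\subsection{Scalar subsystems and linear feedback}
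For the rest of this section, let $\Sigma\in\mathcal C_d$.
Shift and rescale each coordinate so that its range is $[-1,1]$, and append a constant coordinate $z_0=1$.
This identifies $\X$ with $\{1\}\times[-1,1]^n$.
Before the state constraint is imposed, the successors of subsystem $i$ form a set $\hat A_iz+Z_i$, where $\hat A_i$ is a matrix and $Z_i=-Z_i$ is a polytope.
Controlled invariance says that $\hat A_iz\in[-1,1]^{n_i}+Z_i$ for all $z\in\X$.
The set on the right is convex and symmetric about the origin, so this is equivalent to
\begin{equation}\label{eq:contain}
\hat A_i[-1,1]^{n+1}\subseteq[-1,1]^{n_i}+Z_i,\qquad i=1,\dots,\ell.
\end{equation}

An \emph{affine selection} is a matrix $\Psi$, indexed by $0,\dots,n$, such that $\Psi z\in R(z)$ for all $z\in\X$.
Its row $0$ is $(1,0,\dots,0)$.
The maximum of $|(\Psi^tz)_r|$ over $z\in\X$ equals the norm of row $r$ of $\Psi^t$.
In particular, $\|\Psi\|_\infty\leq1$.
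The next lemma is an affine variant of the bound in \cite{MP60}.

\begin{lemma}\label{lem:affine}
If some power of an affine selection $\Psi$ maps $\X$ into its interior, then $\Psi^{(n+1)^2}$ does.
Consequently, $T\leq(n+1)^2$.
\end{lemma}

\begin{proof}
Fix $r\geq1$.
The norm of row $r$ of $\Psi^t$ is nonincreasing in $t$.
It is at most the sum of the absolute weights of all walks of length $t$ from $r$, and this sum is at most one.
The norm is therefore below one exactly when at least one of the following holds:
\begin{enumerate}[(1)]
\item a walk from $r$ of length less than $t$ reaches an index whose row in $\Psi$ has norm below one;
\item two walks from $r$ of length $t$ have the same endpoint and weights of opposite sign.
\end{enumerate}
If (1) holds for some $t$, it holds for $t=n+1$.

If (2) holds for some $t$, take $t$ minimal.
At each step, record the unordered pair of current positions of the two walks and the product of the signs accumulated so far.
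The records at steps $0,\dots,t-1$ are distinct.
Otherwise the segment between two equal records could be removed, after exchanging the two continuations if necessary.
By minimality, none of these records consists of two equal positions and a negative sign.
Hence $t\leq2\binom{n+1}{2}+(n+1)=(n+1)^2$.
\end{proof}

\begin{proposition}\label{prop:up1}
If $\Sigma\in\mathcal C_1$ and $T<\infty$, then $T\leq(n+1)^2$.
\end{proposition}

\begin{proof}
Here $Z_i=[-\beta_i,\beta_i]$.
By \eqref{eq:contain}, the rows $\Psi_i=\hat A_i/(1+\beta_i)$ have norm at most one.
Also $\hat A_iz-\Psi_iz=\beta_i\Psi_iz\in Z_i$, so these rows define an affine selection.
If $\Psi_iz=\pm1$, then $\hat A_iz=\pm(1+\beta_i)$, and $\pm1$ is the only admissible successor of subsystem $i$.
By Lemma~\ref{lem:face}(b), $\Psi$ thus maps $\ri F$ into $\ri\phi(F)$ for every face $F$.
Hence $\Psi^T$ maps $\X$ into its interior, and Lemma~\ref{lem:affine} applies.
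\end{proof}

\subsection{Planar subsystems}
Planar subsystems still admit an affine selection, but it need not reach the interior.
Its existence follows from the exactness in the plane of the containment test of \cite{ST19}.
That fact is a consequence of the classical embedding of planar norms into $L_1$ \cite{Lin64} and is close to Blackwell's comparison theorem for dichotomies \cite{Bla53}.
We claim no novelty for it and include the short proof.

\begin{lemma}\label{lem:lift}
Let $G\in\R^{2\times k}$ and $H\in\R^{2\times m}$ satisfy $G[-1,1]^k\subseteq H[-1,1]^m$.
Then $G=H\Lambda$ for some $\Lambda$ with $\|\Lambda\|_\infty\leq1$.
\end{lemma}

\begin{proof}
Denote the columns of $G$ and $H$ by $G_j$ and $H_r$.
Given $Y=[Y_1\ \cdots\ Y_k]\in\R^{2\times k}$, put $\pi(v)=\max_j|Y_j^\top v|$.
The compact convex set $\{H\Lambda:\|\Lambda\|_\infty\leq1\}$ has support function $\sum_r\pi(H_r)$ at $Y$.

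The function $\pi$ is the support function of the convex hull of the points $\pm Y_j$.
This hull is a possibly degenerate polygon that is symmetric about the origin, so it is a finite sum of segments $[-\eta_s,\eta_s]$.
Thus $\pi(v)=\sum_s|\eta_s^\top v|$.
Applying the assumed containment in each direction $\eta_s$ gives
\[
\sum_jY_j^\top G_j\leq\sum_j\pi(G_j)=\sum_s\sum_j|\eta_s^\top G_j|
\leq\sum_s\sum_r|\eta_s^\top H_r|=\sum_r\pi(H_r).
\]
Since $Y$ is arbitrary, $G$ belongs to the set.
\end{proof}

We also use a known property of powers of Boolean matrices \cite{Sch70,BR91}.
Consider a directed graph on $N$ vertices.
The period of a strong component that contains a cycle is the greatest common divisor of the lengths of the closed walks through any one of its vertices.
Let $p$ be a common multiple of these periods.
Then, for $t\geq(N-1)^2+1$, the walks of length $t$ and of length $t+p$ from a given vertex have the same set of endpoints.

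\begin{proposition}\label{prop:up2}
If $\Sigma\in\mathcal C_2$ and $T<\infty$, then $T\leq4(n+1)^2+1+2n\,g(n)$.
\end{proposition}

\begin{proof}
Each $Z_i$ is a symmetric polygon, segment, or point, so $Z_i=H'[-1,1]^{m}$ for some matrix $H'$.
Apply Lemma~\ref{lem:lift} to \eqref{eq:contain} with $H=[I\ \ H']$, adding a zero row if $n_i=1$.
It gives $\hat A_i=\Psi_i+H'\Lambda'$ with $\|\Psi_i\|_\infty\leq1$ and $\|\Lambda'\|_\infty\leq1$.
Hence $\Psi_iz\in(\hat A_iz+Z_i)\cap[-1,1]^{n_i}$ for $z\in\X$, and the blocks $\Psi_i$ define an affine selection $\Psi$.

Form a signed graph on the $2n+3$ vertices $\bot$ and $(r,\epsilon)$, where $0\leq r\leq n$ and $\epsilon=\pm1$.
It has an arc $(r,\epsilon)\to(s,\epsilon\sgn\Psi_{rs})$ whenever $\Psi_{rs}\neq0$, an arc $(r,\epsilon)\to\bot$ whenever row $r$ has norm below one, and a loop at $\bot$.
Call $(r,\epsilon)$ \emph{active} at $z$ if $z_r=\epsilon$, and let $\bot$ never be active.
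A vertex is active at $\Psi z$ exactly when all its out-neighbors are active at $z$.
By induction, it is active at $\Psi^tz$ exactly when all endpoints of its walks of length $t$ are active at $z$.

Let $p_C$ be the periods of the strong components $C$ of the graph of $\Psi$ that contain a cycle.
We have $p_C\leq|C|$, and $\{0\}$ is a component of period one.
Therefore $p:=2\lcm_Cp_C\leq2g(n)$.
If $(r,\epsilon)$ lies on a cycle of the signed graph, then $r$ lies in such a component $C$.
Every closed walk through $r$, traversed twice, lifts to a closed walk through $(r,\epsilon)$.
So the period of the component of $(r,\epsilon)$ divides $2p_C$, and all periods of the signed graph divide $p$.

Put $s=4(n+1)^2+1$ and let $v$ be a vertex of $\X$.
By the property quoted above, $\Psi^sv$ and $\Psi^{s+p}v$ have the same active vertices.
They therefore lie in the relative interior of the same face $G$.
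The trajectory of $\Psi$ is admissible, so $\phi^s(\{v\})$ contains $\Psi^sv$, and $\phi^p(G)$ contains $\Psi^{s+p}v$.
Both faces thus contain $G$, and Lemma~\ref{lem:chain} gives $\phi^{s+np}(\{v\})=\X$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section $\X_i=[-1,1]^{n_i}$.
Except in Proposition~\ref{prop:triangle}, $\U_i=[-1,1]$.

\subsection{Scalar subsystems}
Theorem~\ref{thm:sandwich} would lose a factor of order $n$ here, so we argue directly.
The example is a signed version of Wielandt's graph \cite{Wie50}.

\begin{proposition}\label{prop:low1}
For $n\geq2$, the network with $B=0$ and
\[
x_i^+=x_{i+1}\quad(i<n),\qquad x_n^+=-\tfrac12(x_1+x_2)
\]
satisfies $(n-1)^2\leq M^\star<\infty$.
\end{proposition}

\begin{proof}
The eigenvalues satisfy $2\lambda^n+\lambda+1=0$.
If $|\lambda|\geq1$, the triangle inequality forces $\lambda=1$, which is not a root.
Thus $A$ is Schur stable.
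Since $A\X\subseteq\X$, both $T$ and $M^\star$ are finite.

Let $M<(n-1)^2$.
Consider a walk of length $M$ from $i$ to $j$ that uses the arc $n\to1$ exactly $k_1$ times and the arc $n\to2$ exactly $k_2$ times.
Its sign is $(-1)^{k_1+k_2}$, and
\[
k_1n+k_2(n-1)=M+i-j<n(n-1).
\]
This equation determines $(k_1,k_2)$.
No cancellation therefore occurs in $A^M$, and every row of $A^M$ has norm one.

Suppose that a certificate of length $M$ exists.
For $c>0$, put $S_i(c)=\{s\in[-1,1]:V_i(s)\leq c\}$.
By \eqref{eq:V}, $A^M$ maps $\prod_jS_j(c)$ into $\prod_iS_i(\alpha(c))$.
Hence
\[
\diam S_i(\alpha(c))\geq\sum_j|(A^M)_{ij}|\diam S_j(c)\geq\min_j\diam S_j(c)>0.
\]
Iterating, the diameters of the sets $S_i(\alpha^k(c))$ stay bounded away from zero.
This contradicts $\alpha^k(c)\to0$.
\end{proof}

\begin{remark}\label{rem:local}
Suppose that \eqref{eq:decay} and admissibility are required only near the origin.
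The last argument, with $c$ small, still excludes every $M$ for which all rows of $A^M$ have norm at least one.
Take $n=2$, $B=0$, and let $A$ be a rotation by $\pi/(4M_0)$ times a factor slightly below one.
Then $A$ is Schur stable, yet all $M\leq M_0$ are excluded.
So admissibility on the whole of $\X$ is what makes a bound in terms of $n$ possible.
\end{remark}

\subsection{Constrained subsystems as logic gates}
We use three types of subsystems, called \emph{gates}.
Each has an \emph{output} coordinate $y$.
The symbols $a,b,c$ stand for outputs of gates, each possibly multiplied by $-1$.
\begin{align*}
&\text{wire:}&&y^+=a;\\
&\text{guard }\Gd(b;a,c):&&y^+=a+b-u,\quad y'^{+}=a-c-u;\\
&\text{majority }\Mj(a,b,c):&&y^+=a+b-u,\quad y'^{+}=a-c-u,\quad y''^{+}=b-c-u.
\end{align*}
A \emph{circuit} is a network of gates.
We identify a face of $[-1,1]^n$ with its center in $\{-1,0,1\}^n$, and call the entries of the center \emph{labels}.
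The label $0$ marks a coordinate that is free on the face.
Along an orbit $\phi^t(F)$, we write $y(t)$ for the label of an output $y$.

\begin{lemma}\label{lem:gates}
In every circuit, $\X$ is controlled invariant.
Under $\phi$, a wire copies its input label.
For $\epsilon=\pm1$, the next output label of a guard is $\epsilon$ exactly when $b=\epsilon$ and $\epsilon\in\{a,c\}$.
That of a majority gate is $\epsilon$ exactly when at least two of $a,b,c$ equal $\epsilon$.
\end{lemma}

\begin{proof}
The claim for wires is clear.
For the other gates,
\[
u=(a+b)-y^+,\qquad y'^{+}=y^+-(b+c),\qquad y''^{+}=y^+-(a+c).
\]
So $y^+$ is admissible exactly when it is within distance one of every element of a set $S$.
Here $S=\{0,a+b,b+c\}$ for a guard, and $S=\{0,a+b,b+c,a+c\}$ for a majority gate.
For $a,b,c\in[-1,1]$, any two elements of $S$ differ by at most two.
The admissible values thus form the nonempty interval $[\max S-1,\min S+1]$.
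This interval equals $\{\epsilon\}$ exactly when $2\epsilon\in S$.
Now apply Lemma~\ref{lem:face}(b) at the center of the face.
\end{proof}

Two special guards serve to shut a circuit down.
The \emph{supply} is a gate $\Gd(e;h,h)$ whose own output is $e$, where $h$ is the output of another gate.
It keeps its label while $h=e$, and otherwise takes the label $0$ forever.
A \emph{relay} is a gate $\Gd(b;e,-e)$.
It copies $b$ when $e\neq0$ and outputs $0$ when $e=0$.

\begin{lemma}\label{lem:supply}
Suppose that every directed cycle of a circuit passes through the supply or a relay.
If $e(t)\neq0$ for some initial vertex, then $T>t$.
If $e$ reaches the label $0$ from every initial vertex, then $T<\infty$.
\end{lemma}

\begin{proof}
The first claim holds because a face with a nonzero label is proper.
Once $e=0$, all relays output $0$ from the next step on.
The remaining gates form an acyclic graph, and each outputs $0$ when all its inputs are $0$.
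Eventually, therefore, all output labels vanish.
Only outputs enter the dynamics, so the center $x$ of that face satisfies $0\in R(x)$, and the next face is $\X$.
\end{proof}

\subsection{Planar subsystems}
Cycles of coprime lengths are the standard way to realize Landau's function, for instance in unary automata \cite{Chr86}.
Here they must also shut the circuit down from every initial vertex.
We achieve this by using cycles of odd length, on which signs cannot alternate.

\begin{proposition}\label{prop:low2}
Let $p_1,\dots,p_k$ be the first $k$ odd primes, and let $P=\prod_jp_j$.
There is a circuit of wires and guards with $\sum_jp_j+O(k)$ states such that $P\leq T<\infty$.
\end{proposition}

\begin{proof}
For each $j$, connect one relay and $p_j-1$ wires in a directed ring.
Let $s_j$ and $s_j'$ be the outputs of two consecutive gates of this ring.
Add a guard $\Gd(s_j;-s_j',-s_j')$ with output $b_j$, and a guard $\Gd(e;b_j,-b_j)$.
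Combine the outputs of these last $k$ guards by a binary tree of $O(k)$ guards $\Gd(e;\cdot,\cdot)$.
Place all leaves at the same depth, repeating an input where necessary.
The root is the signal $h$ read by the supply.
Lemma~\ref{lem:supply} applies to this circuit.

Let $D$ be the number of gates on a path from a ring to $h$, not counting the ring.
Start at a vertex.
As long as $e$ keeps its initial label, each ring rotates its initial pattern of signs, and Lemma~\ref{lem:gates} gives
\begin{equation}\label{eq:h}
h(t+D)=\begin{cases}0&\text{if }s_j(t)=s_j'(t)\text{ for all }j,\\ e&\text{otherwise.}\end{cases}
\end{equation}

Suppose that $e$ never vanishes.
Since ring $j$ has odd length, two neighboring signs on it agree.
Thus $s_j(t)=s_j'(t)$ for all $t$ in some residue class modulo $p_j$.
By the Chinese remainder theorem, this happens for all $j$ at a common time $t$.
Then $h(t+D)=0$ and $e(t+D+1)=0$, a contradiction.
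Hence $T<\infty$.

For the lower bound, load each ring with a pattern that has exactly one pair of equal neighbors.
Rotate it so that $s_j(t)=s_j'(t)$ exactly when $t\equiv-1\pmod{p_j}$.
Set all other coordinates to $1$.
Then $h(t)=1$ for $t<D$, and the first case of \eqref{eq:h} does not occur before $t=P-1$.
By induction, $e(t)=1$ for $t\leq P-1+D$, so $T\geq P$.
\end{proof}

For example, $k=16$ gives $422$ wires and $64$ guards, and hence $n=550$ and $N_F=1356$.
Here $P>9.6\cdot10^{20}$, so every certificate has length above $7\cdot10^{17}$.
A network of $550$ scalar subsystems that has a certificate never needs more than $551^2\approx3\cdot10^5$ steps.

\subsection{Subsystems with three states}
A majority gate turns labels $\pm1$ into a label $\pm1$, so it can take part in a computation that runs indefinitely.
To obtain the exact exponent, we store a counter in wires and update it with only $o(n)$ further gates.

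\begin{proposition}\label{prop:low3}
For all large $n$, there is a circuit with at most $n$ states such that
\[
2^{\,n-O(n^{2/3}\log n)}\leq T<\infty.
\]
\end{proposition}

\begin{proof}
\emph{The counter.}
Let $L=2^\lambda$ and $w\geq1$.
A \emph{word} is a triple $(j,\delta,\chi)$ consisting of an index $0\leq j<L$, a digit $0\leq\delta<2^w$, and a carry $\chi\in\{0,1\}$.
It has $m=w+\lambda+1$ bits.
For words $X=(j,\delta,\chi)$ and $X'=(j',\delta',\chi')$, define the word $\Theta(X,X')=(j,\tilde\delta,\tilde\chi)$ by
\[
\tilde\delta+2^w\tilde\chi=\begin{cases}\delta+1&\text{if }j=0,\\ \delta+\chi'&\text{if }j\neq0.\end{cases}
\]
The pair $(X,X')$ \emph{raises an alarm} if $j\not\equiv j'+1\pmod L$, or if $j=L-1$ and $\chi=1$.

Consider a sequence of words that satisfies
\begin{equation}\label{eq:rec}
X(t)=\Theta\bigl(X(t-L),X(t-L-1)\bigr)
\end{equation}
for $t\geq t_0+L$, and whose indices are in order, so that $X(t_0+rL+j)=(j,\delta_j^r,\chi_j^r)$ for $r\geq0$.
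With $\chi_{-1}^r:=1$, the recurrence reads $\delta_j^{r+1}+2^w\chi_j^{r+1}=\delta_j^r+\chi_{j-1}^r$.
Therefore
\begin{equation}\label{eq:pot}
\Pi_r:=\sum_{j=0}^{L-1}2^{wj}(\delta_j^r+2^w\chi_j^r)
\quad\text{satisfies}\quad
\Pi_{r+1}=\Pi_r+1-2^{wL}\chi_{L-1}^r.
\end{equation}

\emph{The circuit.}
Since $\phi(-F)=-\phi(F)$, it suffices to consider initial vertices with $e=1$.
Encode the bits $1$ and $0$ by the labels $1$ and $-1$.
While $e=1$, the gate $\Mj(a,b,-e)$ computes AND, and a sign change computes NOT.

The map $\Theta$ and the alarm can be computed with $O(m)$ such operations, using ripple-carry increments and bitwise comparisons.
By inserting wires, arrange this computation in $D=O(m)$ layers with $O(m^2)$ gates in total.
Apart from $e$, the first layer reads only the two input words, and each later layer reads only the preceding one.
Let the last layer consist of relays that output the word $X$ and the signal $h$.
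Here $h=1$ if there is no alarm, and $h=-1$ otherwise.
The supply reads $h$.

Assume $L>D$, and feed each bit of $X$ into a chain of $L-D+1$ wires.
At time $t$, the last two positions of the chains hold $X(t-L+D)$ and $X(t-L+D-1)$.
Use these as the two input words.
Lemma~\ref{lem:supply} applies to the resulting circuit.
From any initial vertex, and as long as $e=1$, all output labels are $\pm1$.
Moreover, for $t\geq L+1$, equation \eqref{eq:rec} holds, and $h(t)=1$ exactly when the pair on its right-hand side raises no alarm.

\emph{Finiteness of $T$.}
Suppose that $e(t)=1$ for all $t$.
Then no pair $(X(t),X(t-1))$ with $t\geq1$ raises an alarm.
So the indices are in order from some $t_0\geq1$ on, and $\chi_{L-1}^r=0$ for all $r$.
By \eqref{eq:pot}, $\Pi_r$ is unbounded, which is impossible.
Hence $T<\infty$.

\emph{A slow vertex.}
Put $X(-L-1)=(L-1,0,0)$ and $X(-L+j)=(j,0,0)$ for $0\leq j<L$.
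Load the chains and layers with the values that they would hold at time $0$ if these words had been produced at the stated times.
Set $e$ and all non-output coordinates to $1$.
Then \eqref{eq:rec} and the rule for $h$ hold from $t=0$ on, as long as $e=1$.
The indices are in order with $t_0=-L$, and $\Pi_0=0$, so $\Pi_r\leq r$.
An alarm requires $\chi_{L-1}^r=1$, and hence $\Pi_r\geq2^{wL}$.
Thus $T\geq2^{wL}$.

\emph{Size.}
The circuit has at most $mL+Cm^2$ states for an absolute constant $C$.
Let $L$ be the power of two in $[n^{2/3},2n^{2/3})$, and let $m$ be maximal with $mL+Cm^2\leq n$.
Then $m\leq n^{1/3}$ and $mL\geq n-O(n^{2/3})$.
For large $n$ we have $L>D$ and $w\geq1$, and
$wL=mL-(\lambda+1)L\geq n-O(n^{2/3}\log n)$.
\end{proof}

The same counter shows that Proposition~\ref{prop:up2} fails without central symmetry.

\begin{proposition}\label{prop:triangle}
If triangles with the origin in their interior are also allowed as input sets, then the bounds of Proposition~\ref{prop:low3} hold for a network with $n_i\leq2$ and at most $n$ states.
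\end{proposition}

\begin{proof}
Consider the planar gate
\[
y^+=2a+u_1,\qquad y'^{+}=3b-2a+u_2,
\]
with the input triangle $u_1\leq1$, $u_1+u_2\leq1$, $2u_1+u_2\geq-2$.
In terms of the successor, these constraints are
\[
y^+\leq2a+1,\qquad y^++y'^{+}\leq3b+1,\qquad 2y^++y'^{+}\geq2a+3b-2.
\]
They hold for $(y^+,y'^{+})=(\min\{a,b\},b)$ whenever $a,b\in[-1,1]$.
So controlled invariance is preserved, and the output label is $0$ when $a=b=0$.
Lemma~\ref{lem:supply} therefore remains valid with this gate.
The constraints force $y^+=-1$ if $a=-1$ or $b=-1$, and they force $y^+=1$ if $a=b=1$.
The gate thus computes AND for either sign of $e$.

Use it in place of the majority gates in the proof of Proposition~\ref{prop:low3}.
The reduction to $e=1$ by symmetry is no longer available.
Instead, give $e$ to the layered computation as one more input bit, and let it output $h=e$ if there is no alarm and $h=-e$ otherwise.
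The proof then applies to both signs of $e$.
\end{proof}

\section{Worst-case step lengths and distributed MPC}\label{sec:main}

\begin{theorem}[Three regimes]\label{thm:main}
For linear networks with box state constraints and centrally symmetric polytopic input constraints, the worst-case length of a shortest certificate satisfies:
\begin{enumerate}[(i)]
\item $(n-1)^2\leq M_1(n)\leq(n+1)^2$ for $n\geq2$;
\item $M_2(n)=\exp\bigl((1+o(1))\sqrt{n\ln n}\bigr)$;
\item $2^{\,n-O(n^{2/3}\log n)}\leq M_d(n)\leq n2^n$ for every $d\geq3$.
\end{enumerate}
The lower bounds are attained with unit cubes as state sets, at most one input in $[-1,1]$ per subsystem, and at most three neighbors affecting each subsystem.
In (ii) and (iii), the entries of $A$ and $B$ lie in $\{0,\pm1,\pm2\}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sandwich}, a finite $M^\star$ implies $M^\star\leq T<\infty$.
The upper bounds then follow from Propositions~\ref{prop:up1}, \ref{prop:up2}, and~\ref{prop:up3}, together with $\ln g(n)\sim\sqrt{n\ln n}$.
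All three bounds are nondecreasing in $n$.

The lower bound in (i) is Proposition~\ref{prop:low1}.
For the other two, we use $T/(9n)\leq M^\star\leq T$.
Part (iii) follows from Proposition~\ref{prop:low3}.
For (ii), take the largest $k$ for which the circuit of Proposition~\ref{prop:low2} has at most $n$ states.
The prime number theorem gives $\sum_jp_j\sim\frac12k^2\ln k$ and $\ln P\sim k\ln k$.
Hence $n\sim\frac12k^2\ln k$ and $\ln P\sim\sqrt{n\ln n}$.
\end{proof}

Hypotheses (L1) and (L2) of \cite[Theorem~3]{NS26}, taken on the whole of $\X$, provide a matrix $K$ such that $A+BK$ is Schur stable, $(A+BK)\X\subseteq\X$, and $K\X\subseteq\U$.

\begin{corollary}[Limits of linear design]\label{cor:linear}
If a network in $\mathcal C_d$ admits a matrix $K$ with these three properties, block diagonal or not, then $M^\star\leq(n+1)^2$.
Consequently, all sufficiently large networks from Propositions~\ref{prop:low2} and~\ref{prop:low3} have a certificate but admit no such $K$.
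\end{corollary}

\begin{proof}
The closed loop is an affine selection, and a high power of it maps $\X$ into its interior.
Apply Lemma~\ref{lem:affine} and Theorem~\ref{thm:sandwich}.
For the two families of networks, $M^\star$ is finite and grows faster than any polynomial in $n$.
\end{proof}

The DMPC scheme of \cite{NS26} imposes \eqref{eq:decay} on nominal predictions and can be run with any horizon $M\geq2$.
Its stability estimate contains a term $\rho(t)$ that bounds the distance between the realized and the predicted terminal state of each subsystem \cite[Lemma~3 and Proposition~4]{NS26}.

\begin{corollary}[Horizons that are too short]\label{cor:dmpc}
Let $\X$ be controlled invariant for \eqref{eq:sys}, and let $2\leq M<T/N_F$.
Let continuous functions $W_i$ and gains $\gamma_{ij}$ satisfy properties (i) and (ii) of Definition~\ref{def:cert}.
Then there is an initial state $\xi\in\X$ for which every run of \cite[Algorithm~1]{NS26}, with any initial packets, has one of two outcomes.
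Either a local problem is infeasible at some time $t<M$, or the realized state $x(M)$ violates \eqref{eq:decay}, in which case $\rho(0)>0$.
\end{corollary}

\begin{proof}
Construct $V$ as in \eqref{eq:V}, and take $\xi$ from Theorem~\ref{thm:sandwich}(b).
Suppose that all local problems are feasible at $t=0,\dots,M-1$.
In each of them, the first predicted state is the true successor and is constrained to $\X_i$.
The realized trajectory is therefore admissible, so $V(x(M))\geq V(\xi)>0$.
By \eqref{eq:V}, it violates \eqref{eq:decay}.
The prediction made at time $0$ satisfies \eqref{eq:decay} and hence differs from $x(M)$.
\end{proof}

\section{Conclusions}
For linear networks with box state constraints and centrally symmetric polytopic input constraints, the step length of a certificate on the whole constraint set can be bounded by the state dimension alone.
The worst case is quadratic for scalar subsystems, has the logarithmic growth of Landau's function for planar subsystems, and is $2^{n-o(n)}$ from dimension three on.
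No choice of local functions, gains, or feedback improves these rates.

The three regimes reflect what an affine feedback can do.
For scalar subsystems, one exists that reaches the interior as fast as any feedback.
For planar subsystems, one exists that respects the constraints, but it may stay on the boundary forever.
With three states, the constraints can force a nonlinear input, and the network can count.

The exact value of $M_1(n)$ and the lower-order terms in the other two regimes remain open.

\end{document}
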